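\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\tu}{\tilde{u}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}

\title{Sharp rates for monotone polynomial approximation and regression in two variables}
\author{Claude}
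\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small{\noindent
We determine how well a monotone $C^r$ function on the square can be approximated by monotone polynomials of degree $n$. The worst-case uniform error is $n^{-\gamma+o(1)}$, where $\gamma = r$ for $2 \le r \le 5$, $\gamma = 11/2$ for $r = 6$, and $\gamma = r-1+1/(r-2)$ for every $r \ge 9$. For $r=7$ and $r=8$ we locate the exponent up to $2/15$ and $1/12$. These results hold whether monotonicity is imposed in one variable or in both. In particular, the exponent in DeVore's univariate theorem carries over to the square if and only if $r \le 5$. As an application, we find the degree that polynomial regression under monotonicity constraints needs in order to match its non-parametric counterpart to a given precision.
}
\end{abstract}

\section{Introduction}

The subject of this paper is the semi-infinite optimization problem
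\begin{align} \label{eq:problem}
\min_{p \in \Pi_n} \, \max_{x\in U} |f(x)-p(x)| \quad \text{s.t.} \quad \partial_i p(x) \ge 0 \quad \text{for all } x \in U \text{ and } i \in I.
\end{align}
Here $U := [-1,1]^2$, the index set $I \subset \{1,2\}$ is non-empty, and $\Pi_n$ consists of the polynomials of total degree at most $n$. The function $f$ has the required shape itself: for some integer $r \ge 2$ it belongs to
\begin{align*}
V_I^r := \{ f \in C^r(U): \norm{f}_{C^r} \le 1 \text{ and } \partial_i f \ge 0 \text{ for all } i \in I\}.
\end{align*}
We write $E_n^I(f)$ for the optimal value of~\eqref{eq:problem} and $\cE_n^{I,r}$ for its supremum over $f \in V_I^r$.
\smallskip

Our motivation is shape-constrained regression. Schmid and Poursanidis~\cite{ScPo21} show that such regression problems can be solved to any precision, and with exact feasibility, in finitely many iterations. They apply this to two model classes, namely polynomials of a fixed degree and balls of smooth functions. This raises the question of which degree makes the first class as good as the second. For monotonicity constraints, the worst-case gap between the two is exactly $\cE_n^{I,r}$ (Corollary~\ref{cor:regression}).
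\smallskip

Our contribution is the estimate
\begin{align} \label{eq:main}
c \, n^{-\ol{\gamma}_r} \le \cE_n^{I,r} \le C_\eta \, n^{-\ul{\gamma}_r+\eta} \qquad (n \ge 1 \text{ and } \eta > 0)
\end{align}
for every $I$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}), with the following exponents:
\begin{align} \label{eq:table}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccc}
 & 2 \le r \le 5 & r=6 & r=7 & r=8 & r \ge 9 \\ \hline
\ul{\gamma}_r & r & 5+\frac12 & 6+\frac15 & 7+\frac16 & r-1+\frac{1}{r-2} \\
\ol{\gamma}_r & r & 5+\frac12 & 6+\frac13 & 7+\frac14 & r-1+\frac{1}{r-2}
\end{array}
\end{align}
The unconstrained error has order $n^{-r}$. So monotonicity does not affect the exponent up to five derivatives, it costs half a derivative at $r=6$, and it costs almost a full derivative for large $r$. We do not close the gaps at $r=7$ and $r=8$, and we do not decide whether the factor $n^\eta$ can be removed.
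\smallskip

In one variable there is no such transition. DeVore~\cite{De77}, extending work of Lorentz and Zeller~\cite{LoZe68}, proved that monotone polynomials attain the order $n^{-r}$ for every $r$. Losses do occur there for sign constraints on derivatives of order at least four~\cite{KoLe03}, and we refer to~\cite{KLPS11} for a survey. In several variables, the results we know of concern low orders: convex approximation by Shvedov~\cite{Sh81} (see also~\cite{KaPr23}), shape-preserving polynomial estimates with a second-order modulus by Gal and Gal~\cite{GaGa04}, and monotone piecewise quadratic interpolation by Beatson and Ziegler~\cite{BeZi85}. Curmei and Hall~\cite{CuHa20} prove consistency of shape-constrained polynomial regression.

For general $r$ there is the bound $\cE_n^{I,r} \le C n^{1-r}$. One approximates $f$ in $C^1$ and then adds a small multiple of the strictly feasible function $x_1+x_2$. This is Shisha's argument~\cite{Sh65}, and it is also the mechanism behind the restriction estimate in~\cite[Proposition~2.4]{ScPo21}. By~\eqref{eq:main}, this bound is not sharp on the square for any $r \ge 2$.
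\smallskip

Let us outline the proofs. For the lower bounds we make $\partial_1 f$ nearly vanish on curves that are much closer to each other than $1/n$. A polynomial cannot adjust its values on these curves independently. It is therefore forced to increase a little too much at many places, and these errors add up.

The upper bounds rest on a core problem, namely monotone approximation on a single strip of width about $1/n$. By duality it suffices to treat one test functional at a time, and this can be done box by box along the strip. Gaussian quadrature first replaces $\partial_1 f$ by a curve of non-negative polynomials. For large $r$, we then show that a semialgebraic choice of local approximants is smooth on all but a few boxes. Combining Taylor approximation with semialgebraic complexity bounds goes back to Yomdin~\cite{Yo83}, and our sharp count uses the quasi-convex decomposition of Kurdyka and Parusi\'nski~\cite{KuPa06}. For $r \le 6$ we use local decompositions into squares instead, in the spirit of Fefferman and Phong~\cite{FePh78}. Finally, a logarithmic barrier merges two approximants, each monotone in one variable, into one that is monotone in both.
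\smallskip

We use the following notation. The relation $A \lesssim B$ means $A \le CB$, and $A \asymp B$ means $A \lesssim B \lesssim A$. Constants may change from line to line. They depend only on $r$ and, where these occur, on an integer $k > r$ and a number $\eta > 0$. By $\cP$ we denote the space of polynomials of degree at most $r-1$ in one variable $s$. The Euclidean norm of the coefficients and its dual norm on $\cP^*$ are both written $|\cdot|$. Further,
\begin{align*}
\cK_a := \{ b \in \cP: b \ge 0 \text{ on } [-a,a]\},
\end{align*}
and $\cK_a^* \subset \cP^*$ is the dual cone, which consists of the functionals given by positive measures on $[-a,a]$. We fix a smooth function $\chi$ that is positive on $(-1,1)$, vanishes elsewhere, and satisfies $\sum_{i\in\Z}\chi(\cdot-i) = 1$. In particular, $\int \chi = 1$.

\section{Some preliminaries}

Our first lemma says that representing measures for the univariate moment problem can be chosen in a Lipschitz way, up to the boundary of the moment cone.

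\begin{lm} \label{lm:lift}
There is a Lipschitz map $\mu \mapsto \cL_\mu$ from $\cK_8^*$ to the dual space of $C^{r-1}[-8,8]$ such that every $\cL_\mu$ is a positive functional that agrees with $\mu$ on $\cP$.
\end{lm}

\begin{proof}
For an interior point $\mu$ of $\cK_8^*$, let $\cL_\mu$ be the Gauss rule of $\mu$ if $r$ is even, and the Gauss--Radau rule with a node at $-8$ if $r$ is odd~\cite{KaSt66}. This rule has positive weights and $\lfloor r/2 \rfloor$ distinct interior nodes, and it is exact on $\cP$. The interior nodes are simple zeros of an orthogonal polynomial, so nodes and weights depend smoothly on $\mu$.

Let $E \in C^{r-1}[-8,8]$. The derivative of $\cL_\mu(E)$ in a direction $\dot\mu$ involves only the values of $E$ at the nodes and the values of $E'$ at the interior nodes. These $r$ data determine a Hermite interpolant $H_\mu E \in \cP$. By exactness on $\cP$, the derivative equals $\dot\mu(H_\mu E)$. Newton's interpolation formula gives $|H_\mu E| \lesssim \norm{E}_{C^{r-1}}$, wherever the nodes lie. So the map is Lipschitz on the interior of the convex set $\cK_8^*$, and it extends by continuity.
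\end{proof}

We freely use the basic facts on semialgebraic sets, namely quantifier elimination, semialgebraic choice, the $C^k$ monotonicity theorem and uniform finiteness~\cite{vdD98}. We also need the following theorem from~\cite{KuPa06}: \emph{for every semialgebraic set $A \subset \R^{d}\times\R^{d'}$ there are a constant $M$ and a partition of $A$ into finitely many semialgebraic sets $B$ such that any two points of any fibre $B_y \subset \R^{d}$, $y \in \R^{d'}$, are joined in $B_y$ by a path of length at most $M$ times their distance.} It implies that a slowly moving parameter can rarely force a singularity.

\begin{lm} \label{lm:count}
Let $\Sigma(\theta,\varpi)$ be a semialgebraic family of finite subsets of $\R$, indexed by vectors $\theta$ and $\varpi$. Then there are $c,C > 0$, depending only on the family, with the following property. Suppose that $\varpi$ is fixed, that $Z \subset \Z$, and that
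\begin{align*}
|\theta_i-\theta_{i'}| \le c\,|i-i'| \qquad (i,i' \in Z).
\end{align*}
Then for all but at most $C$ indices $i \in Z$ there is a $\theta'$ with $|\theta'-\theta_i| \le 1$ and $\dist(i,\Sigma(\theta',\varpi)) > 2$.
\end{lm}

\begin{proof}
Let $N \ge 1$ bound the cardinalities of the sets $\Sigma(\theta,\varpi)$. We apply the quoted theorem to the family
\begin{align*}
A_{\varpi,c} := \{ (ct,\theta): \dist(t,\Sigma(\theta',\varpi)) \le 2 \text{ whenever } |\theta'-\theta| \le 1\}
\end{align*}
with parameters $\varpi$ and $c>0$, and afterwards we set $c := 1/(16MN)$. An index $i$ is exceptional if and only if $(ci,\theta_i) \in A_{\varpi,c}$.

Suppose that two exceptional indices $i,i'$ give points in the same piece. These points are joined in $A_{\varpi,c}$ by a path consisting of at most $1+2Mc|i-i'|$ arcs of length at most $1$. If $\theta'$ is the initial value of $\theta$ on such an arc, then $t$ stays within distance $2$ of $\Sigma(\theta',\varpi)$ along the arc. Hence $t$ changes by at most $4N$ along it. It follows that
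\begin{align*}
|i-i'| \le 4N(1+2Mc|i-i'|) = 4N + |i-i'|/2.
\end{align*}
So each piece accounts for at most $8N+1$ exceptional indices.
\end{proof}

The next lemma smooths a function without changing a prescribed average. We write $\av{g} := \int \chi g$ and $\norm{g}_\chi := \av{|g|^2}^{1/2}$.

\begin{lm} \label{lm:smooth}
Let $\delta > 0$, and let all functions be measurable functions on $[-1,1]$.
\begin{itemize}
\item[(a)] If $m \ge 0$ and $|m-m_0| \le \delta$ with $m_0 \in C^k$, then there is an $\tilde m \ge 0$ with $\av{\tilde m} = \av{m}$, $\av{|\tilde m-m|} \lesssim \delta$ and $\norm{\tilde m}_{C^k} \lesssim \norm{m_0}_{C^k}+\delta$.
\item[(b)] If $Q,Q_0$ are $\R^d$-valued with $d \le r$, if $|Q-Q_0| \le \delta$ with $Q_0 \in C^k$, and if $B$ is a quadratic form, then there is a $\tilde Q$ with $\av{B(\tilde Q)} = \av{B(Q)}$, $\|\tilde Q-Q\|_\chi \lesssim \delta$ and $\|\tilde Q\|_{C^k} \lesssim \norm{Q_0}_{C^k}+\delta$.
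\end{itemize}
\end{lm}

\begin{proof}
For~(a), note that $m \le m_0+\delta \le m+2\delta$, and multiply $m_0+\delta$ by the constant in $[0,1]$ that restores the average. For~(b), diagonalize $B$ in an orthonormal basis and consider corresponding coordinates $q,q_0$ of $Q,Q_0$. Take $\tilde q := q_0 \norm{q}_\chi/\norm{q_0}_\chi$ if $\norm{q_0}_\chi \ge \delta$, and the constant $\tilde q := \norm{q}_\chi$ otherwise.
\end{proof}

We finally record two standard interpolation inequalities. Let $G \in C^k(\R^2)$, $\norm{F}_{C^r} \lesssim 1$, $0 < \rho \le 1$, and let $B$ be the square of side length $\rho$ centred at $x$. Then
\begin{align}
\rho^{|\alpha|} |\partial^\alpha G(x)| &\lesssim \osc_B G + \rho^k \norm{G}_{C^k} && (1 \le |\alpha| \le k), \label{eq:interp-1}\\
\rho^{|\alpha|} |\partial^\alpha (G-F)(x)| &\lesssim \norm{G-F}_\infty + \rho^r + \rho^k \norm{G}_{C^k} && (|\alpha| \le r). \label{eq:interp-2}
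\end{align}
Both follow from Taylor's formula and the equivalence of norms on polynomials of bounded degree.

\section{Lower bounds}

In this section, we construct monotone functions that are hard to approximate. Only the constraint $\partial_1 p \ge 0$ will be used, and only on a thin strip.

\begin{lm} \label{lm:hard}
Let $r \ge 6$. For every sufficiently small $h>0$ there is a smooth function $F_h(t,z)$ on $\R^2$ with $\partial_t F_h \ge 0$ and $\norm{F_h}_{C^r([-2,2]^2)} \lesssim 1$ that has the following property. Suppose that $\norm{f}_{C^r(U)} \le 1$, that $a > 0$ and $|z_0| \le 1/2$, and that
\begin{align*}
\partial_t \big[ f(\sin t, \sin(z_0+z)) \big] = a \, \partial_t F_h(t,z) \qquad (|t| \le 1/2 \text{ and } |z| \le h).
\end{align*}
Then $E_n^{\{1\}}(f) + h^r \gtrsim a \, h^{\ol{\gamma}_r}$ for all $n \le 1/h$.
\end{lm}

\begin{proof}
Let $j := \lceil h^{-1/(r-2)} \rceil$ if $r \ge 9$ and $j := \lceil h^{-1/(r-4)} \rceil$ otherwise, and put
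\begin{align*}
\tau := jh, \qquad \phi := t/\tau, \qquad \delta := 1/(100j), \qquad H := h^{r-1}.
\end{align*}
Then $H/j \asymp h^{\ol{\gamma}_r}$. Also let $\zeta(z) := \tau \zeta_0(z/\tau)$, where $\zeta_0 \in C_c^\infty(\R)$ satisfies $\zeta_0(s) = s$ on $[-1,1]$ and $|\zeta_0(s)| \le |s|$ everywhere. We will specify $u := \partial_t F_h$ below.
\smallskip

\emph{Step 1: a test inequality.} Let $p$ solve~\eqref{eq:problem} with $I = \{1\}$, and put $\eps := E_n^{\{1\}}(f)+h^r \le 2$. Set
\begin{align*}
p^\sharp(t,z) := p(\sin t,\sin(z_0+z)), \qquad R(t,z) := p^\sharp(t,z) - f(\sin t,\sin(z_0+z)).
\end{align*}
The function $p^\sharp$ is a trigonometric polynomial of degree at most $1/h$. Simultaneous trigonometric approximation and Bernstein's inequality~\cite{DeLo93} give
\begin{align} \label{eq:bernstein}
|\partial^\alpha R| \lesssim \eps \, h^{-|\alpha|} \qquad (|\alpha| \le 3).
\end{align}
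Fix a non-negative $\omega \in C_c^\infty(-1/2,1/2)$ with integral $1$. If $g$ is $\pi\tau$-periodic, then $\int \omega g$ differs from the mean of $g$ by at most $C\tau$ times the mean of $|g|$. Let $\Psi$ be one of the two functions $\pm\Psi_0$, where
\begin{align*}
\Psi_0(t) := \cos(4j\phi) \Big( \frac{\sin j\phi}{j \sin\phi} \Big)^2 = \sum_{|l|<j} \frac{j-|l|}{j^2} \cos(2(2j+l)\phi).
\end{align*}
Thus $\Psi_0$ is a convex combination of the functions $\cos 2m\phi$ with $j<m<3j$. We have $|\Psi| \le 1$ and $\int \omega |\Psi| \lesssim 1/j$. All frequencies of $\Psi$ exceed $2/h$, and the Fourier transform of $\omega$ decays rapidly. Hence $\int \omega\Psi$ and $\int \omega \Psi \, \partial_t p^\sharp(\cdot,0)$ are $O(h^r)$.

Now let $\nu_t$ be probability measures on $[-h,h]$, acting on the variable $z$. We integrate the inequality $\nu_t(au+\partial_t R) \ge 0$ against $\omega(1+\Psi)$. Since
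\begin{align*}
\int \omega \, \partial_t R(\cdot,0) = O(\eps) \qquad \text{and} \qquad \int \omega\Psi \, \partial_t R(\cdot,0) = O(h^r) - a \int \omega \Psi \, u(\cdot,0),
\end{align*}
we obtain
\begin{align} \label{eq:test}
a \int \omega \, \big( \Psi \, u(t,0) - 2\nu_t(u) \big) \, dt \le C\eps + \int \omega \, (1+\Psi) \big( \nu_t(\partial_t R) - \partial_t R(t,0) \big) \, dt.
\end{align}
It remains to choose $u$, $\nu_t$ and the sign of $\Psi$ so that the integral on the left is $\gtrsim H/j$ and the one on the right is $O(\eps)$.
\smallskip

\emph{Step 2: the case $r \ge 9$.} Let $\rho := h j^{3-r}$, so that $\rho \asymp h\tau$ and $\rho\tau^{r-2} = jH$. Fix a smooth $A$ with $A(s) = |s|$ for $|s| \ge 1$ and $|s| \le A(s) \le 1$ for $|s| \le 1$. Define
\begin{align*}
u(t,z) := (z^2-\rho^2)^2 + \tau^{r-2} \zeta(z) \sin\phi + jH\delta \, A\Big(\frac{\sin\phi}{\delta}\Big) + \frac{\tau^{2r-4}}{\rho^2}.
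\end{align*}
With $e := (|z|-\rho)_+$, the first term is at least $\rho^2e^2$ and the second is at least $-jH|\sin\phi| - \tau^{r-2}e$. So $u \ge 0$. The second term has the $t$-primitive $-\tau^r\zeta_0(z/\tau)\cos(t/\tau)$, and the $l$th derivative of the third term is $O(Hh^{-l})$ for $1 \le l \le r-1$. So $u$ has a $t$-primitive $F_h$ with bounded $C^r$ norm.

Let $\nu_t$ be the point mass at $-\rho \operatorname{sign}(\sin\phi)$, and let $\Psi := -\Psi_0$. The last term of $u$ is $O(h^{r-9}H/j^2)$, and the set $\{|\sin\phi| \le \delta\}$ has density at most $\delta$. Therefore
\begin{align*}
\int \omega \, \nu_t(u) \le (10^{-4}+o(1)) H/j \qquad (h \to 0).
\end{align*}
Moreover, $u(t,0) = \rho^4 + jH|\sin\phi| + \nu_t(u)$ for almost all $t$. The mean of $-|\sin\phi|\cos 2m\phi$ equals $2/(\pi(4m^2-1))$, which exceeds $1/(60j^2)$ for $j<m<3j$. As $\tau j \to 0$, the integral on the left of~\eqref{eq:test} is at least $(1/60 - 3\cdot 10^{-4} - o(1))H/j$.

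By~\eqref{eq:bernstein}, the part of the right integral that contains $\Psi$ is $O(\rho\eps h^{-2}/j) = O(\eps)$. In the other part we integrate by parts on each of the $O(1/\tau)$ intervals where $\nu_t$ is constant. Since $|R(t,\pm\rho)-R(t,0)| \lesssim \rho\eps/h$, this part is $O(\rho\eps/(h\tau)) = O(\eps)$ as well.
\smallskip

\emph{Step 3: the case $6 \le r \le 8$.} This time let
\begin{align*}
\rho^2 := h^2j^{5-r}, \qquad \Lambda := \frac{\tau^{r-3}\delta^2}{2\rho^2}, \qquad \sigma := \frac{\sin\phi}{\delta}, \qquad q(t) := \tau^{r-3}(\sin^2\phi-\delta^2).
\end{align*}
Then $\Lambda \lesssim (hj^2)^{r-5} \lesssim 1$, $\Lambda\rho^4 \asymp H$ and $q = 2\Lambda\rho^2(\sigma^2-1)$. The mean $\bar q$ of $q$ is positive. Fix $B \in C_c^\infty(-2,2)$ with $0 \le B(s) - (1-s^2)_+^2 \le 1/100$, and define
\begin{align*}
u(t,z) := \Lambda z^4 + \bar q z^2 + (q(t)-\bar q)\zeta(z)^2 + \Lambda\rho^4 B(\sigma).
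\end{align*}
Then $u \ge \Lambda\zeta^4+q\zeta^2+\Lambda\rho^4B(\sigma) \ge 0$, and as in Step~2 there is a $t$-primitive with bounded $C^r$ norm.

Let $\nu_t$ put mass $1/2$ at each of the points $\pm\rho(1-\sigma^2)_+^{1/2}$, and let $\Psi := \Psi_0$. Both integrands in~\eqref{eq:test} vanish unless $|\sigma| \le 2$. On that set, which has density $\asymp 1/j$, we have $\Psi \ge 1/2$ and hence
\begin{align*}
\Psi \, u(t,0) - 2\nu_t(u) \ge \Lambda\rho^4 \big( \tfrac12 (1-\sigma^2)_+^2 - \tfrac{1}{50} \big).
\end{align*}
The bracket has a positive integral over $\sigma \in [-2,2]$, so the left integral is $\gtrsim H/j$. The right integrand contains a second difference in $z$. By~\eqref{eq:bernstein}, the right integral is $O(\rho^2\eps h^{-3}/j) = O(\eps)$.
\end{proof}

\begin{thm} \label{thm:lower}
For every $r \ge 2$ and every $I$, we have $\cE_n^{I,r} \gtrsim n^{-\ol{\gamma}_r}$. If $r \ge 6$, there is moreover a single function $f \in V_{\{1,2\}}^r$ such that
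\begin{align*}
E_n^{\{1\}}(f) \gtrsim n^{-\ol{\gamma}_r} (\log n)^{-2r-2} \qquad (n \ge 2).
\end{align*}
\end{thm}

\begin{proof}
Every function of bounded $C^r$ norm becomes monotone upon adding $C(x_1+x_2)$. So the classical unconstrained lower bound $n^{-r}$ settles the case $r \le 5$.

Let $r \ge 6$. By symmetry we may assume $1 \in I$, and it suffices to treat large $n$. Let $\vartheta: [-1,1] \to [-2,2]$ be smooth, increasing, and equal to $\arcsin$ on $[-3/4,3/4]$. If $F$ has bounded $C^r$ norm and $\partial_t F \ge 0$, then
\begin{align*}
f(x) := c \, \big( F(\vartheta(x_1),\vartheta(x_2)) + Cx_2 \big)
\end{align*}
belongs to $V^r_{\{1,2\}}$ for suitable constants. Since $\ol{\gamma}_r < r$, the choice $F := F_{1/n}$ and Lemma~\ref{lm:hard} prove the first assertion.

For the second, take a smooth $\chi_0 \ge 0$ that is supported in $[-1,1]$ and equals $1$ near $0$. For a large $l_0$, let
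\begin{align*}
F(t,z) := \sum_{l \ge l_0} l^{-2r-2} \, \chi_0\big(10\,l^2(z-1/l)\big) \, F_{2^{-l}}(t,z-1/l).
\end{align*}
The series converges in $C^r$, and its terms have disjoint supports. Now apply Lemma~\ref{lm:hard} with $l := \lceil \log_2 n \rceil$, $h := 2^{-l}$, $z_0 := 1/l$ and $a := c\,l^{-2r-2}$.
\end{proof}

\section{The core problem on a strip}

In this section, we approximate a function that is monotone along a strip. We use units in which the resolution of the approximants is $1$ and the unconstrained error is $O(1)$.

\begin{cond} \label{cond:strip}
$T \ge 2$ is an integer, $\Phi \in C^r(\R^2)$ satisfies $|\partial^\alpha\Phi| \lesssim T^{r-|\alpha|}$ for $|\alpha| \le r$, and $u(t,s) := \partial_t\Phi(t,s)$ is non-negative on $[0,T]\times\R$.
\end{cond}

This condition is assumed throughout the section. The error we aim at is $K\log T$, where
\begin{align*}
K := T^{r-\ul{\gamma}_r} = \begin{cases} 1, & r \le 5,\\ T^{1/2}, & r = 6,\\ T^{(r-3)/(r-2)}, & r \ge 7. \end{cases}
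\end{align*}

\subsection{Reduction to local problems}

Let $\Gamma(t) \in \cP$ interpolate $\Phi(t,\cdot)$ at $r$ fixed nodes in $[-1,1]$, one of which is $0$. Put $v := \Gamma'$ and $E(t) := \Phi(t,\cdot)-\Gamma(t)$. Then $E$ is a $C^1$ curve in $C^{r-1}[-8,8]$, and Taylor's formula gives
\begin{align} \label{eq:E}
\norm{E(t)}_{C^{r-1}} + \norm{E'(t)}_{C^{r-1}} \lesssim 1.
\end{align}
Until Proposition~\ref{prop:strip}, we fix a $\cP^*$-valued measure $\mathfrak{m}$ on $[0,T]$ of total variation at most $1$ and put $\lambda_t := \mathfrak{m}((t,T])$. No constant will depend on $\mathfrak{m}$. Our task is to find a smooth curve $w$ in $\cK_1$ for which $\int \lambda_t(w-v)\,dt$ is small. We first achieve positivity without smoothness.

\begin{lm} \label{lm:positive}
There is a measurable $\tu: [0,T] \to \cK_8$ with $|\tu-v| \lesssim 1$ and $\int_0^T \lambda_t(\tu(t)-v(t))\,dt \lesssim 1$.
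\end{lm}

\begin{proof}
Let $\lambda \in \cP^*$, and let $\bar\lambda$ be its nearest point in $\cK_8^*$. We have $v+E' = u \ge 0$. So Lemma~\ref{lm:lift} and~\eqref{eq:E} give, for every $\mu \in \cK_8^*$ and a suitable constant $A$,
\begin{align*}
-\mu(v(t)) \le \cL_\mu(E'(t)) \le \cL_{\bar\lambda}(E'(t)) + A|\mu-\bar\lambda| \le \cL_{\bar\lambda}(E'(t)) + A|\mu-\lambda|.
\end{align*}
By the minimax theorem,
\begin{align*}
\min_{b \in \cK_8, \, |b-v(t)| \le A} \lambda(b-v(t)) = \sup_{\mu\in\cK_8^*} \big( -\mu(v(t)) - A|\lambda-\mu| \big) \le \cL_{\bar\lambda}(E'(t)).
\end{align*}
Let $\tu(t)$ be the lexicographically smallest minimizer for $\lambda = \lambda_t$. This is a Borel function of $t$. The map $t \mapsto \cL_{\bar\lambda_t}$ has bounded norm and bounded variation by Lemma~\ref{lm:lift}. An integration by parts and~\eqref{eq:E} now show that $\int_0^T \cL_{\bar\lambda_t}(E'(t))\,dt \lesssim 1$.
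\end{proof}

For $i \in \{0,\dots,T\}$, let $\ell_i$ be the number $1/T + 2\int (1+|t-i|)^{-1} \, d|\mathfrak{m}|(t)$, rounded up to a power of two. Then
\begin{align} \label{eq:ell}
|\lambda_t-\lambda_i| \le \ell_i \max\{1,|t-i|\}, \qquad 1/T \le \ell_i \lesssim 1, \qquad \sum_i \ell_i \lesssim \log T.
\end{align}
Let $J_i := [i-1,i+1]\cap[0,T]$. We call a curve $w: J_i \to \cK_1$ \emph{admissible} if $\norm{w}_{C^k} \lesssim T^r$, and we define its \emph{cost} by
\begin{align*}
c_i(w) := \av{\lambda_t(w(t)-\tu(t))},
\end{align*}
where $\av{\cdot}$ now stands for integration over $J_i$ against $\chi(t-i)$.

Let $P_i(t,s)$ be the Taylor polynomial of $u$ at $(i,0)$ of total degree $r-2$. We also regard it as a curve in $\cP$. Then $|\tu-P_i| \lesssim 1$ on $J_i$. Hence the \emph{restricted curve} $P_i+C$ is admissible for a suitable $C$, and
\begin{align} \label{eq:restricted}
c_i(P_i+C) \lesssim \sup_{t\in J_i}|\lambda_t| \le 1.
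\end{align}
Using it for all $i$ would reproduce the bound $n^{1-r}$. The next two lemmas show that the cost can be reduced to $O(K\ell_i)$ for most $i$.

\subsection{The local problems for large smoothness}

\begin{lm} \label{lm:large}
Let $r \ge 7$. For all but $O(K\log T)$ indices $i$ there is an admissible $w$ with $c_i(w) \lesssim K\ell_i$.
\end{lm}

\begin{proof}
For $b \in \cP$ we write $b^\circ := b-b(0)$.
\smallskip

\emph{Step 1: a semialgebraic family.} Let $P$ be a polynomial curve of degree at most $r-3$ in $\cP^\circ := \{b^\circ: b \in \cP\}$. Let $e' \in \cP^\circ$, $\lambda' \in \cP^*$ and $\alpha > 0$. For $t \in \R$, the set
\begin{align} \label{eq:trust}
\Big\{ b \in \cP: \min_{[-1,1]} b = 0 \text{ and } |b^\circ - P(t) - e'| \le \alpha \Big\}
\end{align}
is compact and non-empty. Choose a minimizer $b(t)$ of $\lambda'$ on it, semialgebraically in $(t,P,e',\lambda',\alpha)$.

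Call $t$ regular if, in a neighbourhood of $t$, all coordinates of $b$ are $C^{k+1}$ and all their derivatives of order at most $k+1$ have constant sign (possibly $0$). The other points form a semialgebraic family of finite sets $\Sigma$. If $\dist(i,\Sigma) > 2$, then
\begin{align} \label{eq:b-smooth}
\norm{b}_{C^k[i-1,i+1]} \lesssim \sup_{[i-2,i+2]} |b|.
\end{align}
Indeed, for each coordinate $\beta$ and $1 \le l \le k$, the function $|\beta^{(l)}|$ is monotone on $[i-2,i+2]$. For $|t-i| \le 1$ it is therefore at least $|\beta^{(l)}(t)|$ throughout $[t-1,t]$ or throughout $[t,t+1]$. An $l$th difference with step $1/l$ gives $|\beta^{(l)}(t)| \le (2l)^l \sup|\beta|$.

We write $(e',\lambda') = (a_1\theta^1,a_2\theta^2)$ with scalars $a_1,a_2$. We apply Lemma~\ref{lm:count} to $\Sigma$ with $\theta = (\theta^1,\theta^2)$ and $\varpi = (P,\alpha,a_1,a_2)$. The resulting constant $c$ depends only on $r$ and $k$.
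\smallskip

\emph{Step 2: the exceptional indices.} Discard the indices within distance $2$ of $0$ or $T$. Divide the others into $O(K)$ windows of length at most $T/K = T^{1/(r-2)}$. Since $|\partial_s\partial_t^{r-2}u| \lesssim 1$, the derivative of $v^\circ$ of order $r-2$ is bounded. So on each window, enlarged by $2$ on both sides, Taylor's formula gives
\begin{align*}
v^\circ = P + e \qquad \text{with} \qquad \Big|\frac{de}{dt}\Big| \lesssim (T/K)^{r-3} = K
\end{align*}
and with $P$ as in Step~1.

Consider the indices in one window for which $\ell_i$ has a given value $\ell$. For a large constant $A$, put $a_1 := AK$, $a_2 := A\ell$ and $\theta_i := (e(i)/a_1,\lambda_i/a_2)$. By~\eqref{eq:ell} we have $|\theta_i-\theta_{i'}| \le c|i-i'|$. Put $\alpha := A'K$ with a constant $A'$ much larger than $A$. By Lemma~\ref{lm:count}, all but $O(1)$ of these indices admit $e',\lambda'$ with
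\begin{align} \label{eq:frozen}
|e'-e(i)| \le AK, \qquad |\lambda'-\lambda_i| \le A\ell_i, \qquad \dist(i,\Sigma) > 2.
\end{align}
There are $O(K)$ windows and $O(\log T)$ values of $\ell$, hence $O(K\log T)$ exceptions in total.
\smallskip

\emph{Step 3: the remaining indices.} Assume~\eqref{eq:frozen}. By~\eqref{eq:b-smooth} the curve $b$ is admissible. Let $m(t) \ge 0$ be the minimum of $\tu(t)$ on $[-1,1]$. By the choice of $A'$, the polynomial $\tu(t)-m(t)$ belongs to~\eqref{eq:trust} for $t \in J_i$. Hence
\begin{align*}
\lambda'(b+m-\tu) \le 0 \qquad \text{and} \qquad |b+m-\tu| \lesssim K \qquad \text{on } J_i.
\end{align*}
In particular, $m(t)$ is within $O(K)$ of the smooth function $P_i(t,0)-b(t)(0)$. Let $\tilde m$ be given by Lemma~\ref{lm:smooth}(a), and put $w := b+\tilde m$. Then $w$ is admissible, $\av{\lambda'(w-\tu)} \le 0$ and $\av{|w-\tu|} \lesssim K$. Since $|\lambda_t-\lambda'| \lesssim \ell_i$ on $J_i$, the cost is $\lesssim K\ell_i$.
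\end{proof}

\subsection{The local problems for small smoothness}

\begin{lm} \label{lm:small}
Let $r \le 6$. For all but $O(1)$ indices $i$ there is an admissible $w$ with $c_i(w) \lesssim K\ell_i$.
\end{lm}

\begin{proof}
Let $1 \le i \le T-1$. We shift $t$ so that $J_i$ becomes $[-1,1]$, and we abbreviate $\ell := \ell_i$ and $P := P_i$.
\smallskip

\emph{Step 1: a sufficient criterion.} Suppose that $\dist(\lambda_i,\cK_1^*) > 2\ell$. Then some unit vector $b \in \cK_1$ satisfies $\lambda_t(b) \le -\ell \le -1/T$ throughout $J_i$. Adding $CTb$ to the restricted curve makes its cost negative.

We may therefore assume that $|\lambda_t-\lambda'| \le 3\ell$ on $J_i$ for some $\lambda' \in \cK_1^*$. Write $\lambda' = \lambda'(1)\,\nu$ with a probability measure $\nu$ on $[-1,1]$. It suffices to find an admissible $w$ with
\begin{align} \label{eq:criterion}
S := \av{\nu(\tu-w)} \ge 0 \qquad \text{and} \qquad \av{|w-\tu|} \le C_1K(1+S)
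\end{align}
for some constant $C_1$. Indeed, the cost of such a $w$ is at most $-\lambda'(1)S + 3C_1K\ell(1+S)$. This is at most $3C_1K\ell$ if $\lambda'(1) \ge 3C_1K\ell$. In the opposite case the restricted curve has cost $\lesssim K\ell$ by~\eqref{eq:restricted}.
\smallskip

\emph{Step 2: a compactness argument.} Let $M$ be the norm of the coefficient vector of $P$. If $M$ is bounded by a constant, then $w := \av{\tu}$ satisfies~\eqref{eq:criterion}.

Let $\mathcal{N}$ be the compact set of polynomials $q(t,s)$ of norm $1$ and degree at most $r-2$ that are non-negative on $\R^2$. If $L \le i \le T-L$, then $P \ge -CL^{r-1}$ on $[-L,L]^2$. Choosing first $L$ and then a lower bound for $M$ large enough, we can thus force $P/M$ into any given neighbourhood of $\mathcal{N}$. By a finite covering of $\mathcal{N}$, it is enough to prove~\eqref{eq:criterion} when $M$ is large and $P/M$ is close to a fixed $q \in \mathcal{N}$. From now on, the constants and the required closeness may depend on $q$.

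If $\av{q(\cdot,s)} > 0$ for all $s \in [-1,1]$, then $w := 0$ gives $S \gtrsim M$ and satisfies~\eqref{eq:criterion}. Otherwise $q$ vanishes on a line $s = s_0$ with $|s_0| \le 1$. In that case
\begin{align*}
q(t,s) = (s-s_0)^2 \, V(t,s), \qquad V \ge 0, \qquad \deg V \le r-4.
\end{align*}

\emph{Step 3: smoothing a square.} Consider a $\cP$-valued curve of the form $MWQ^2$. Suppose that the polynomials $W$ and $Q$ in $s$ are analytic functions of $\tu(t)/M$, and that $W$ is close to a positive constant. Expanding $W$ in the Bernstein basis $(\omega_l)$ of $[-1,1]$ gives
\begin{align*}
MWQ^2 = \sum_l \omega_l Q_l^2, \qquad Q_l := (MW_l)^{1/2}Q, \qquad W_l \asymp 1.
\end{align*}
If $\tu$ is replaced by $P$, then $Q_l$ changes by $O(M^{-1/2})$ and becomes a curve of $C^k$ norm $O(M^{1/2})$. We apply Lemma~\ref{lm:smooth}(b) to the forms $Q_l \mapsto \nu(\omega_lQ_l^2)$. By the Cauchy--Schwarz inequality, we obtain an admissible $w$ with
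\begin{align} \label{eq:square}
\av{\nu(w-MWQ^2)} = 0 \qquad \text{and} \qquad \av{|w-MWQ^2|} \lesssim 1.
\end{align}

\emph{Step 4: constant $V$.} Here $\tu(t)$ has a non-degenerate critical point $Z$ near $s_0$, and
\begin{align*}
\tu/M = m + W \cdot (s-Z)^2.
\end{align*}
The scalars $m,Z$ and the polynomial $W$ depend analytically on $\tu(t)/M$, and $W$ is close to $V$. Also $m \ge 0$, because $\tu(t) \in \cK_8$. Replacing $\tu$ by $P$ changes $Mm$ by $O(1)$. So Lemma~\ref{lm:smooth}(a) and~\eqref{eq:square} give~\eqref{eq:criterion} with $S = 0$. This completes the proof for $r \le 5$, where $V$ is necessarily constant.
\smallskip

From now on, $r = 6$ and $\deg V = 2$. The terms of degree four in $P$ are $O(T)$, and those of $q$ do not all vanish. Therefore
\begin{align} \label{eq:M}
M \lesssim T = K^2.
\end{align}
We translate $s$ so that $\nu$ has mean $0$, and we let $\sigma^2 \le 1$ be its variance. The $s$-interval $[-1,1]$ turns into an interval $Y \subset [-2,2]$, and $\tu(t) \ge 0$ on $[-7,7]$. Write
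\begin{align*}
\tu(t)(s) = u_0(t) + u_1(t)s + s^2y(t,s), \qquad m := 1+\av{u_0}.
\end{align*}
The function $u_0$ is non-negative and within $O(1)$ of a polynomial of bounded degree, so $u_0 \lesssim m$. Evaluating $\tu(t)$ at $\pm 1/K$ and using~\eqref{eq:M}, we also get $|u_1| \lesssim Km$.
\smallskip

\emph{Step 5: the case where $\av{V(\cdot,s)} > 0$ for all $s \in Y$.} If $|s_0|$ exceeds a small constant, then $w := 0$ again gives $S \gtrsim M$. Otherwise $y/M$ is close to $V$, and hence $\av{y(\cdot,s)} \gtrsim M$ on $Y$. We claim that
\begin{align} \label{eq:y}
y(t,s) \ge -CKm \qquad (|s| \le 3).
\end{align}
Fix $t$, and let $y_*$ be the minimum of $y(t,\cdot)$ on $[-3,3]$. Let it be attained at $d$, say with $d \ge 0$. If $d = 3$, the claim follows from $\tu(t)(3) \ge 0$. Otherwise $y(t,s) \le y_* + CK^2(s-d)^2$. Put $a := \max\{d,K^{-1/2}\}$ and $a' := 1/(Ka) \le a$. Averaging $\tu(t)$ over the points $a$ and $-a'$, with the weights that have mean $0$, gives
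\begin{align*}
0 \le u_0 + aa' \, \frac{a\,y(t,a)+a'\,y(t,-a')}{a+a'} \le u_0 + \frac{y_*+CK}{K}.
\end{align*}
This proves~\eqref{eq:y}.

Let $y_P$ be defined like $y$, with $P$ in place of $\tu$. For large constants $C_2$ and $C_3$, chosen in this order, put
\begin{align*}
w := (1-\theta)\,s^2\,(y_P+C_2Km), \qquad \theta := \min\{1,C_3Km/M\}.
\end{align*}
This curve is admissible by~\eqref{eq:y}, and $|w-\tu| \lesssim Km$. Since $\av{y} \gtrsim M$, we have $\av{w} \le s^2\av{y}$ on $Y$. Hence $S \ge \av{u_0} = m-1$, and~\eqref{eq:criterion} holds.
\smallskip

\emph{Step 6: the remaining case.} Now $q = c\,(s-s_0)^2(s-s_1)^2$ with $c>0$ and $s_0,s_1 \in Y$. We write
\begin{align*}
\tu = MWQ^2 + \alpha Q + \xi s + S_0, \qquad Q := s^2+\beta s-\sigma^2, \qquad W := W^0+W^1s,
\end{align*}
where $W^0,W^1,\beta,\alpha,\xi,S_0$ are scalar functions of $t$. This is possible because the coefficients of $s^5,s^4,s^3$ in $WQ^2$ are
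\begin{align*}
W^1, \qquad W^0+2\beta W^1, \qquad 2\beta W^0+(\beta^2-2\sigma^2)W^1,
\end{align*}
and this map is invertible near $(W^0,W^1,\beta) = (c,0,-s_0-s_1)$, uniformly in $\nu$. So $W$, $\beta$ and $\alpha/M$ depend analytically on $\tu(t)/M$, and $|\beta| \le 5$. As $\nu(Q) = \nu(s) = 0$, we have $\nu(\tu-MWQ^2) = S_0$.

For $-1 \le x \le \sigma^2$, the zeros of $Q+x$ are real, they lie in $[-7,7]$, and $0$ is a convex combination of them. Averaging $\tu(t)$ over them and using~\eqref{eq:M}, we find
\begin{align} \label{eq:two-point}
\alpha x \le S_0 + CK^2x^2 \qquad (-1 \le x \le \sigma^2).
\end{align}
In particular, $S_0 \ge 0$ and $\alpha \ge -CK(1+S_0)$.

Suppose that $\sigma^2 \ge 1/K$. Then~\eqref{eq:two-point} gives $|\alpha| \lesssim K(1+S_0)$. The zeros of $Q$ have opposite signs and modulus at least $\sigma^2/7$, and $\xi s+S_0 \ge 0$ at both. Thus $|\xi| \le 7KS_0$. So the curve $w$ from~\eqref{eq:square} satisfies~\eqref{eq:criterion}.

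Suppose finally that $\sigma^2 < 1/K$. Put $\kappa := \min\{\alpha_+,S_0/\sigma^2\}$, read as $\alpha_+$ if $\sigma = 0$, and put $S_1 := S_0-\kappa\sigma^2 \ge 0$. We have
\begin{align*}
0 \le u_0 = MW^0\sigma^4 - \alpha\sigma^2 + S_0 \qquad \text{and} \qquad M\sigma^2 \lesssim K.
\end{align*}
Where $\alpha \ge 0$, this gives $0 \le \alpha-\kappa \lesssim K$ and $u_0 \lesssim 1+S_1$. Where $\alpha < 0$, we have $\kappa = 0$, $S_1 = S_0 \le u_0$ and $|\alpha| \lesssim K(1+S_0)$, so that again $u_0 \lesssim 1+S_1$. Altogether,
\begin{align*}
|\alpha-\kappa| \lesssim Km \qquad \text{and} \qquad m \lesssim 1+\av{S_1}.
\end{align*}
The polynomial $\tu-MWQ^2-\kappa s^2$ is quadratic, and $\nu$ takes the value $S_1$ on it. Its coefficients are $u_0+O(1)$, $u_1+O(K)$ and $\alpha-\kappa$, so its norm is $O(Km)$. We now smooth $MWQ^2$ by~\eqref{eq:square}. We smooth $\kappa$ by Lemma~\ref{lm:smooth}(a), comparing it with the function $\alpha$ computed from $P$. The resulting curve satisfies~\eqref{eq:criterion} with $S = \av{S_1}$.
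\end{proof}

\subsection{Solution of the core problem}

\begin{prop} \label{prop:strip}
Under Condition~\ref{cond:strip}, there is a function $g$ on $[0,T]\times[-1,1]$ with
\begin{align*}
\partial_t g \ge 0, \qquad \norm{g}_{C^k} \lesssim T^r, \qquad |g-\Phi| \lesssim K\log T.
\end{align*}
\end{prop}

\begin{proof}
Let $\mathcal{W}$ be the convex set of curves $w: [0,T] \to \cK_1$ with $\norm{w}_{C^k} \le C_0T^r$, where $C_0$ is a large constant. Given $\mathfrak{m}$, let $w_i$ be the curve from Lemma~\ref{lm:large} or Lemma~\ref{lm:small}. For the exceptional indices, let $w_i$ be the restricted curve. Then $w := \sum_i \chi(\cdot-i)w_i$ belongs to $\mathcal{W}$. By Lemma~\ref{lm:positive}, \eqref{eq:ell} and~\eqref{eq:restricted},
\begin{align*}
\int_{[0,T]} \Big( \int_0^t (w-v) \Big) \, d\mathfrak{m}(t) = \int_0^T \lambda_t(w-v)\,dt \le C + \sum_i c_i(w_i) \lesssim K\log T.
\end{align*}
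The measures $\mathfrak{m}$ form the unit ball of the dual space of $C([0,T],\cP)$. So the Hahn--Banach theorem yields a single $w \in \mathcal{W}$ with $\max_t |\int_0^t(w-v)| \lesssim K\log T$. In view of~\eqref{eq:E}, we can take $g(t,\cdot) := \Gamma(0)+\int_0^t w$.
\end{proof}

\section{Monotone approximation on the square}

In this section, we assemble the strips and pass to polynomials. Fix $\eta \in (0,1/10]$ and an integer $k \ge (r+3)/\eta$. Let $T$ be a large integer, and put
\begin{align*}
h := \pi/T, \qquad \rho := h^{1+\eta}, \qquad \eps := h^{\ul{\gamma}_r}\log T.
\end{align*}
For $f \in V_I^r$, we set $F(\theta) := f(-\cos\theta_1,-\cos\theta_2)$. This function is even and $2\pi$-periodic in each variable, and $\norm{F}_{C^r} \lesssim 1$. For $i \in I$ we have $\partial_iF \ge 0$ whenever $\theta_i \in [0,\pi]$.

\subsection{Smooth approximants}

\begin{lm} \label{lm:one}
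For each $i \in I$ there is a $G_i \in C^k(\R^2)$ with $|G_i-F| \lesssim \eps$ and $\norm{G_i}_{C^k} \lesssim h^{-k}$ such that $\partial_iG_i \ge 0$ whenever $\theta_i \in [2h,\pi-2h]$.
\end{lm}

\begin{proof}
Say $i=1$. For each $l \in \Z$, the function $h^{-r}F(ht,h(l+s))$ satisfies Condition~\ref{cond:strip}. Let $g_l$ be its approximant from Proposition~\ref{prop:strip}. Then
\begin{align*}
\sum_l \chi(\theta_2/h-l) \, h^r g_l(\theta_1/h,\theta_2/h-l)
\end{align*}
has all the required properties on $[0,\pi]\times\R$. A mollification of $F$ at scale $h$, by a kernel that reproduces polynomials of degree less than $r$, satisfies the two norm bounds on $\R^2$. Glue the two functions with a cutoff in $\theta_1$ at scale $h$.
\end{proof}

Cutoffs in one variable destroy monotonicity in that variable. So the case $I = \{1,2\}$ needs a further argument.

\begin{lm} \label{lm:two}
There is a $G \in C^k(\R^2)$ with $|G-F| \lesssim \eps\log T$ and $\norm{G}_{C^k} \lesssim \rho^{-k}$ such that, for all $i \in I$,
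\begin{align} \label{eq:G-monotone}
\partial_iG(\theta) \ge 0 \qquad \text{if } \theta \in [-\rho,\pi+\rho]^2 \text{ and } \theta_i \in [2h,\pi-2h].
\end{align}
\end{lm}

\begin{proof}
If $I = \{i\}$, take $G := G_i$. So let $I = \{1,2\}$. In the first three steps we work on $\Omega_+ := [-2\rho,\pi-10\rho]^2$.
\smallskip

\emph{Step 1: one-sided averages.} Take smooth probability densities $\psi_0$ and $\psi_+$ supported in $[5,6]^2$ and $[4,7]^2$, respectively, with $\psi_+ > 0$ on $[5,6]^2$. Put
\begin{gather*}
G_0(\theta) := \int F(\theta+\rho y)\psi_0(y)\,dy, \qquad F_+(\theta) := \int F(\theta+\rho y)\psi_+(y)\,dy,\\
a_i := \rho\,\partial_iG_0, \qquad A_i := \rho\,\partial_iF_+, \qquad m := a_1+a_2+\eps.
\end{gather*}
In these integrals, $|\theta_i| \le \theta_i+\rho y_i \le \pi$. Hence $F(\theta+\rho y) \ge F(\theta)$ and $\partial_iF(\theta+\rho y) \ge 0$. Since $\psi_0+|\nabla\psi_0| \lesssim \psi_+$, it follows that
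\begin{align} \label{eq:a}
0 \le a_i \lesssim A_i \qquad \text{and} \qquad \rho\,|\partial_i a_l| \lesssim A_i \qquad (i,l \in \{1,2\}).
\end{align}
With $B := \theta+[-7\rho,7\rho]^2$, we also have
\begin{align} \label{eq:m}
m \asymp \eps + \osc_B F \asymp \eps + F_+ - F.
\end{align}
To see this, write $a_1+a_2$ as an average of $\rho(|\partial_1F|+|\partial_2F|)$ and $F_+-F$ as an average of $|F-F(\theta)|$. Replacing $F$ by its Taylor polynomial of degree $r-1$ changes both averages by $O(\rho^r) = O(\eps)$. On such polynomials modulo constants, both averages are norms equivalent to the oscillation.

By~\eqref{eq:interp-1}, \eqref{eq:m} and $(\rho/h)^k \le \eps$, each of the functions $G_0,G_1,G_2,F_+,a_1,a_2$ satisfies
\begin{align} \label{eq:tame}
\rho^{|\alpha|}\,|\partial^\alpha(\,\cdot\,)| \lesssim m \qquad (1 \le |\alpha| \le k).
\end{align}
By~\eqref{eq:interp-2}, we have $\rho\,|\nabla(G_l-F)| \lesssim \eps$ for $l \in \{1,2\}$.
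\smallskip

\emph{Step 2: a convex combination.} Let
\begin{align*}
\hat G := \frac{a_2G_1+a_1G_2+\eps G_0}{m}.
\end{align*}
Since $|G_0-F| \lesssim m$, we have $|\hat G-F| \lesssim \eps$, and $\hat G$ satisfies~\eqref{eq:tame} too. We claim that
\begin{align} \label{eq:defect}
\rho\,\partial_i\hat G \ge -C\eps A_i/m \qquad \text{if } \theta_i \in [2h,\pi-2h].
\end{align}
Say $i=1$. The derivatives $\partial_1G_0$ and $\partial_1G_1$ are non-negative. The derivative $\partial_1G_2$ is at least $-C\eps/\rho$, and it carries the weight $a_1/m \lesssim A_1/m$. Since the weights sum to $1$, their derivatives can be multiplied by $G_l-F$ instead of $G_l$. By~\eqref{eq:a},
\begin{align*}
\rho\,|\partial_1(a_l/m)| \lesssim A_1/m \qquad \text{and} \qquad \rho\,|\partial_1(\eps/m)| \lesssim \eps A_1/m^2.
\end{align*}
This proves~\eqref{eq:defect}.
\smallskip

\emph{Step 3: the barrier.} By~\eqref{eq:m}, the function $D := F_+-\hat G+C_1\eps$ satisfies $D \asymp m$ for a suitable constant $C_1$. With a further large constant $C_2$, put
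\begin{align*}
G_+ := \hat G + C_2\eps\log(D+C_2\eps).
\end{align*}
Then $|G_+-F| \lesssim \eps\log T$, and $\norm{G_+}_{C^k} \lesssim \rho^{-k}$ by~\eqref{eq:tame}. Wherever~\eqref{eq:defect} applies,
\begin{align*}
\rho\,\partial_iG_+ = \frac{D\,\rho\,\partial_i\hat G + C_2\eps A_i}{D+C_2\eps} \ge \frac{(C_2-C)\,\eps A_i}{D+C_2\eps} \ge 0.
\end{align*}

\emph{Step 4: gluing.} The same construction for $-F(\pi-\theta_1,\pi-\theta_2)$, reflected back, gives an analogous $G_-$ on $[10\rho,\pi+2\rho]^2$. Take a partition of unity $\chi_1,\dots,\chi_4$ on $\R$, smooth at scale $\rho$, with supports in
\begin{align*}
(-2\rho,12\rho), \qquad (11\rho,\pi-11\rho), \qquad (\pi-12\rho,\pi+2\rho), \qquad \R\setminus[-\rho,\pi+\rho].
\end{align*}
Let $G_{ab} := G_+$ if $a,b \in \{1,2\}$. Among the other pairs, let $G_{ab} := G_-$ if $a,b \in \{2,3\}$, and let $G_{ab} := G_1$ otherwise. Put $G := \sum_{a,b}\chi_a(\theta_1)\chi_b(\theta_2)G_{ab}$. The two norm bounds are clear. In the region~\eqref{eq:G-monotone} we have $\chi_2(\theta_i) = 1$, because $12\rho < 2h$ for large $T$. There $G$ is a convex combination of $G_+$ and $G_-$ whose weights do not depend on $\theta_i$.
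\end{proof}

\subsection{Polynomial approximants}

\begin{thm} \label{thm:upper}
For every integer $r \ge 2$, every $I$ and every $\eta > 0$, there is a constant $C_\eta$ such that
\begin{align*}
\cE_n^{I,r} \le C_\eta \, n^{-\ul{\gamma}_r+\eta} \qquad (n \ge 1).
\end{align*}
\end{thm}

\begin{proof}
Let $n$ be large, choose $T := \lfloor n^{1/(1+2\eta)} \rfloor$, and take $G$ from Lemma~\ref{lm:two}.

We first make $G$ even and $2\pi$-periodic in each variable. Multiply it by $\chi_0(\theta_1)\chi_0(\theta_2)$ and sum over the group generated by the reflections in the lines $\theta_i \in \pi\Z$. Here $\chi_0 \ge 0$ is a cutoff at scale $\rho$ that is supported in $(-\rho,\pi+\rho)$ and whose reflected copies sum to $1$. This preserves all conclusions of Lemma~\ref{lm:two}.

Next we repair monotonicity near the boundary. By~\eqref{eq:interp-2} at the scale $h^{1+2\eta}$,
\begin{align*}
\norm{G-F}_{C^2} \lesssim \Delta := h^{-2-4\eta}\eps\log T.
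\end{align*}
The function $\partial_i(G-F)$ vanishes for $\theta_i \in \{0,\pi\}$. Hence $\partial_iG \ge -C\Delta\sin\theta_i$ on $[0,\pi]^2$ for $i \in I$. Let $\beta \ge 0$ be an even periodic cutoff at scale $h$ that equals $1$ within distance $2h$ of $\pi\Z$ and vanishes beyond distance $3h$. Then
\begin{align*}
\tilde G(\theta) := G(\theta) + C\Delta\sum_{i\in I}\int_0^{\theta_i}\beta(t)\sin t\,dt
\end{align*}
is even and periodic, and $\partial_i\tilde G \ge 0$ on $[0,\pi]^2$ for $i \in I$. Moreover, $|\tilde G-F| \lesssim h^2\Delta \lesssim h^{\ul{\gamma}_r-5\eta}$ and $\|\tilde G\|_{C^k} \lesssim \rho^{-k}$.

Finally, take a de la Vall\'ee Poussin mean of $\tilde G$ of degree at most $n/2$ in each variable. It has the form $p(-\cos\theta_1,-\cos\theta_2)$ with $p \in \Pi_n$, and its $C^2$ distance from $\tilde G$ is
\begin{align*}
\lesssim n^{2-k}\rho^{-k} \lesssim h^{\eta k-2-4\eta} \le h^r.
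\end{align*}
Using evenness as before and dividing by $\sin\theta_i$, we get $\partial_ip \ge -Ch^r$ on $U$ for $i \in I$. So $p+Ch^r(x_1+x_2)$ is feasible for~\eqref{eq:problem}, and
\begin{align*}
E_n^I(f) \lesssim h^{\ul{\gamma}_r-5\eta} \lesssim n^{-(\ul{\gamma}_r-5\eta)/(1+2\eta)}.
\end{align*}
As $\eta$ can be taken arbitrarily small, the theorem follows.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove~\eqref{eq:main}. Reading off the table~\eqref{eq:table}, we obtain the following.

\begin{cor}
For every $I$ and every integer $r \ge 2$ other than $7$ and $8$, we have $\cE_n^{I,r} = n^{-\ul{\gamma}_r+o(1)}$. Among all integers $r \ge 2$, the relation $\cE_n^{I,r} = n^{-r+o(1)}$ holds if and only if $r \le 5$.
\end{cor}

\section{Shape-constrained regression}

We return to the two model classes of~\cite[Section~6]{ScPo21}. For a data set $D$ consisting of points $(x^1,t_1),\dots,(x^N,t_N) \in U\times\R$, with repetitions allowed, let
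\begin{align*}
e_D(g) := \Big( \frac1N \sum_{l=1}^N (g(x^l)-t_l)^2 \Big)^{1/2}.
\end{align*}
The non-parametric regression problem minimizes $e_D$ over $V_I^r$. The parametric one minimizes it over the set $\Pi_n^I$ of polynomials that are feasible for~\eqref{eq:problem}.

\begin{cor} \label{cor:regression}
For all $n$, $r$ and $I$,
\begin{align} \label{eq:gap}
\sup_D \Big( \inf_{p\in\Pi_n^I} e_D(p) - \inf_{f\in V_I^r} e_D(f) \Big) = \cE_n^{I,r}.
\end{align}
Let $n(\delta)$ be the least degree for which, on every data set, the parametric optimal value exceeds the non-parametric one by at most $\delta$. Then
\begin{align*}
c\,\delta^{-1/\ol{\gamma}_r} \le n(\delta) \le \delta^{-1/\ul{\gamma}_r-o(1)} \qquad (\delta \searrow 0).
\end{align*}
\end{cor}

\begin{proof}
Since $e_D(p) \le e_D(f)+\norm{p-f}_\infty$, the left side of~\eqref{eq:gap} is at most the right side. Conversely, fix $f \in V_I^r$. By the minimax theorem,
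\begin{align*}
E_n^I(f)^2 = \max_\mu \inf_{p\in\Pi_n^I} \int (p-f)^2 \, d\mu,
\end{align*}
where $\mu$ ranges over the probability measures on $U$. The integrands span a finite-dimensional space. So, by Carath\'eodory's theorem, some maximizer $\mu$ has finite support. For every $\theta < 1$ there are points $x^1,\dots,x^N$ whose empirical measure is at least $\theta\mu$. With $t_l := f(x^l)$ we get $e_D(f) = 0$, while $e_D(p) \ge \theta^{1/2}E_n^I(f)$ for all $p \in \Pi_n^I$. This proves~\eqref{eq:gap}, and the bounds on $n(\delta)$ follow from~\eqref{eq:main}.
\end{proof}

The polynomial $x_1+x_2$ is strictly feasible. Thus, once the degree is chosen, the algorithms of~\cite{ScPo21} apply to the parametric problem with a large enough coefficient set and a small enough regularization term. For $r = 5$, for instance, the degree $\delta^{-1/5-o(1)}$ suffices, which is the same exponent as without constraints. For $r = 6$ the required degree is $\delta^{-2/11+o(1)}$, whereas order $\delta^{-1/6}$ would suffice without constraints.

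\end{document}
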